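# Identification of subgroup effects in covariate-adaptive randomized experiments with covariates missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-adaptive randomization balances treatment allocation within strata. The variables that define the strata may later be unavailable for some units, for reasons that depend on their values, the treatment and the outcome. Under simple randomization, the stratum-specific treatment effects are then only partially identified, and existing methods recover them by restricting the missingness mechanism. We show that covariate-adaptive randomization makes such restrictions unnecessary when the order of enrollment is retained. Suppose that the design balances the strata asymptotically better than simple randomization, by any margin, and that labels are recorded with positive probability in each stratum and arm. Then one estimator, which uses no knowledge of the design, recovers the stratum-specific outcome distributions and the missingness mechanism. Under permuted blocks, the strata are identified up to relabeling even if no label is ever recorded. We obtain root-$n$ inference under permuted blocks, biased coins and minimization. Finally, we determine the minimax mean squared error under stratified designs, up to a logarithmic factor. It is $K^2/n$ with $K$ strata, and $n^{-2s/(2s+2d)}$ for an $s$-smooth effect of a $d$-dimensional covariate.

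## 1 Introduction

Permuted blocks (Zelen, 1974), biased coins (Efron, 1971), urn designs (Wei, 1978) and minimization (Pocock and Simon, 1975) assign each unit according to its covariates and the assignments already made. The purpose of these covariate-adaptive methods is balance. They also make the assignments dependent, and the theory of inference has mainly treated this dependence as something for which standard errors must be corrected (Bugni et al., 2018, 2019).

Covariates are often incomplete at the analysis stage. Zhao and Ding (2024) showed that regression adjustment for the average treatment effect (ATE) requires no model for the missingness. Fu et al. (2025) extended this conclusion to covariate-adaptive randomization, assuming that all stratum labels are available and that treatment does not affect missingness. They also showed that complete case analysis can be inconsistent, although the complete cases inherit part of the balance of the design.

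Such model-free methods succeed because they never need to learn the distribution of the missing values. Subgroup effects do depend on that distribution. For independent observations, they are only partially identified (Horowitz and Manski, 2000), and a model with data missing not at random has a missing-at-random counterpart with the same fit (Molenberghs et al., 2008). Point identification has therefore relied on restrictions on the mechanism, such as conditional independence of missingness and outcome (Ding and Geng, 2014; Yang et al., 2019; Zuo et al., 2026).

We show that this obstacle disappears for the covariates used by a covariate-adaptive design. The setting is one in which the allocation system saw each label but the analyst does not. This occurs when participants withdraw consent for a sensitive variable, when records are suppressed before sharing, or when linkage to the randomization database fails. We obtain four results, none of which models the missingness.

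1. Any asymptotic improvement in balance over simple randomization identifies the stratum-specific distributions (Theorem 1).
2. Under permuted blocks, the number, sizes and treatment effects of the strata are identified with no recorded labels at all (Theorem 2).
3. Permuted blocks, biased coins and minimization admit root-$n$ normal inference (Theorem 3).
4. Up to a logarithm, unrestricted missingness under stratified designs costs as much as squaring the number of strata, or doubling the dimension of a continuous covariate (Theorems 4 and 5).

Several ingredients have precedents. The predictability of balanced designs goes back to Blackwell and Hodges (1957). Our moment equation has the form used with shadow variables (d'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016), and one of our estimators is a Wald ratio in the sense of Imbens and Angrist (1994). In those literatures the validity and relevance of the instrument are assumed, whereas here both follow from the design. Serial dependence also identifies hidden Markov models, under rank conditions (Gassiat et al., 2016) that Theorem 2 does not need. The closest work on covariate-adaptive designs is that of Zhang (2023, 2026). It gives valid tests of the overall effect when the design covariates are unavailable, including a moving-block variance estimator, but does not recover the hidden strata.

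Section 2 sets out the framework. Section 3 treats identification, and Section 4 treats inference and optimal rates. Section 5 gives a numerical illustration, and Section 6 discusses limitations. The Supplementary Material contains all proofs.

## 2 Framework and notation

Index the units $i=1,2,\ldots$ in order of enrollment. Unit $i$ has a stratum label $B_i\in\{1,\ldots,K\}$, with $p_{[k]}=P(B_i=k)>0$, and an assignment $A_i\in\{0,1\}$. Its potential record under arm $a$ is
$$O_i(a)=(Y_i(a),V_i(a),R_i(a)).$$
Here $Y_i(a)$ is the outcome, and $R_i(a)$ indicates that the label is recorded. The vector $V_i(a)$ holds anything else that is recorded, such as other covariates and their missing indicators. Let $O_i=O_i(A_i)$, and define $Y_i$ and $R_i$ likewise. The data are the ordered sequence $(A_i,O_i,R_iB_i)_{i\le n}$.

Our targets are
$$\mu_{[k]a}(f)=E\{f(O_i(a))\mid B_i=k\},\qquad \tau_{[k]}=\mu_{[k]1}(Y)-\mu_{[k]0}(Y),\qquad \tau=\sum_kp_{[k]}\tau_{[k]}.$$
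Together, $p_{[k]}$ and $\mu_{[k]a}(\cdot)$ determine the joint law of label, outcome and missingness in each arm.

Write $W_i=(B_i,O_i(1),O_i(0))$, and let a superscript $(n)$ denote the first $n$ terms of a sequence. For target allocations $\pi_{[k]}\in(0,1)$, let $D_n$ have entries $D_{n[k]}=\sum_{i\le n}(A_i-\pi_{[k]})I\{B_i=k\}$. Under independent assignment, $n^{-1/2}D_n$ has covariance $\Gamma_0=\mathrm{diag}\{p_{[k]}\pi_{[k]}(1-\pi_{[k]})\}$.

**Assumption 1.** The $W_i$ are independent and identically distributed (i.i.d.), and $E\{Y_i^2(a)\}<\infty$.

**Assumption 2.** The assignments form a single sequence $A_1,A_2,\ldots$, and $W^{(n)}\perp\!\!\!\perp A^{(n)}\mid B^{(n)}$ for every $n$.

**Assumption 3.** $\rho_{[k]a}=P\{R_i(a)=1\mid B_i=k\}>0$ for all $k$ and $a$.

**Assumption 4.** The conditional law of $n^{-1/2}D_n$ given $B^{(n)}$ converges weakly, in probability, to $N(0,\Gamma)$, where $\Gamma_0-\Gamma$ is positive definite.

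Assumption 3 is our only condition on missingness. It allows $R_i(1)\ne R_i(0)$ and arbitrary dependence on the label and the outcomes. Assumption 4 is the balance condition of Bugni et al. (2018), with a strict inequality and without requiring $\Gamma$ to be diagonal. Those authors verify it for stratified blocks and biased coins ($\Gamma=0$) and for Wei's urn ($\Gamma=\Gamma_0/3$).

We also use two classes of designs.

- A **stratified design** gives the $j$th unit of stratum $k$ the $j$th entry of a random list. The $K$ lists are independent of each other and of the $W_i$, and each entry of list $k$ has mean $\pi_{[k]}$. With *permuted blocks* of size $b$, list $k$ consists of independent uniform arrangements of $b\pi_{[k]}$ ones and $b(1-\pi_{[k]})$ zeros.
- A **recurrent design** has a state $S_i$ in a countable set, with $S_0=s_0$. An independent coin, whose bias depends on $(S_{i-1},B_i)$, determines $A_i$. The state $S_i$ is a fixed function of $(S_{i-1},B_i,A_i)$, and the resulting chain is irreducible and positive recurrent.

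By *minimization* we mean the Pocock–Simon procedure with the squared-imbalance criterion. Let $\phi(k)$ collect the indicators of the factor levels of stratum $k$, each multiplied by the square root of its factor's positive weight, and let $S_i=\sum_{j\le i}(2A_j-1)\phi(B_j)$. Unit $i$ is treated with probability $q$, $1/2$ or $1-q$ according as $S_{i-1}^\top\phi(B_i)$ is negative, zero or positive, where $1/2<q<1$. With one factor, this is the stratified biased coin.

**Notation.** The observed vector $U_i\in\{0,1\}^K$ has entries $R_iI\{B_i=k\}$. We write $E_0$ and $\mathrm{var}_0$ for moments of a single unit that is treated with probability $\pi_{[B]}$. The standard normal distribution function is $\Phi$, and KL denotes Kullback–Leibler divergence. The positive constants $c$ and $C$ may change from line to line.

## 3 Identification

### 3.1 Designs that improve on simple randomization

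We first recall why independent assignment does not suffice. Fix $\rho\in(0,1)$ and $g\in[-1,1]^K$, and define a law $P_g$ as follows. There is no $V_i$, and $R_i(1)=R_i(0)$ is Bernoulli($\rho$) and independent of $B_i$. For an unrecorded unit in stratum $k$, $Y_i(1)\in\{-1,1\}$ has mean $g_k$. All other potential outcomes are independent fair signs. Then $\tau_{[k]}=(1-\rho)g_k$. Under independent assignment, all $g$ with $\sum_kp_{[k]}\pi_{[k]}g_k=0$ give the same law for the data.

Now fix an arm $a$ and a function $f$. Let $\theta_a(f)\in\mathbb R^K$ have entries $\theta_{[k]a}(f)=\mu_{[k]a}(f)/\rho_{[k]a}$. Whatever the missingness mechanism,
$$E\{f(O_i)-U_i^\top\theta_a(f)\mid B_i,A_i=a\}=0,\qquad \mu_{[k]a}(f)=\frac{\theta_{[k]a}(f)}{\theta_{[k]a}(1)}.\tag{1}$$

Consider the residuals $e_i(\theta)=I\{A_i=a\}\{f(O_i)-U_i^\top\theta\}$. At $\theta=\theta_a(f)$ they contain nothing that the design can balance, so their partial sums fluctuate like a random walk. At any other $\theta$, the design balances part of them, and their centered partial sums fluctuate less. This suggests the following estimator.

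Let $J$ be the largest integer with $(J+1)!\le n$, and let $\mathcal I_j=\{(j-1)!+1,\ldots,j!\}$ for $2\le j\le J$. Let $\bar e(\theta)$ and $\hat\sigma^2(\theta)$ be the sample mean and variance of all $n$ residuals, and set
$$T_j(\theta)=\frac{\sum_{i\in\mathcal I_j}\{e_i(\theta)-\bar e(\theta)\}}{\hat\sigma(\theta)\,|\mathcal I_j|^{1/2}}.$$
If some $\theta$ makes every residual zero, let $\hat\theta_a(f)$ be such a value. Otherwise, let $\hat\theta_a(f)$ minimize, to within $1/n$, the Kolmogorov distance between $\Phi$ and the empirical distribution of $T_2(\theta),\ldots,T_J(\theta)$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $E\{f^2(O_i(a))\}<\infty$. Then $\hat\theta_a(f)\xrightarrow{P}\theta_a(f)$. Consequently,*
$$\frac{\hat\theta_{[k]a}(f)}{\hat\theta_{[k]a}(1)}\xrightarrow{P}\mu_{[k]a}(f),\qquad \frac1n\sum_{i=1}^nU_{ik}\,\hat\theta_{[k]A_i}(1)\xrightarrow{P}p_{[k]},$$
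*and every $\tau_{[k]}$, as well as $\tau$, is consistently estimable.*

Theorem 1 concerns a single trial, and the estimator uses neither the allocation rule nor $\Gamma$ nor $\pi_{[k]}$. The laws $P_g$ show that the strict inequality in Assumption 4 cannot be dropped. The estimator is built for generality, and we claim no rate for it.

**Remark 1.** The joint law of $(B_i,O_i(a))$ is identified, so the hypothesis that labels are missing at random can be refuted by the data. Moreover, when the $\pi_{[k]}$ differ, the label is a confounder. Theorem 1 then identifies the ATE, which the laws $P_g$ show to be unidentified under independent assignment.

### 3.2 Strata that are never recorded

Assumption 3 attaches names to the strata. For permuted blocks, it is needed for nothing else.

**Theorem 2.** *Suppose that Assumption 1 holds and that all strata use permuted blocks with the same known $b$ and $\pi$. With probability one, the sequence $(A_i,O_i)_{i\ge1}$ determines $K$ and the multiset of triples*
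$$\bigl(p_{[k]},\ \mu_{[k]1}(\cdot),\ \mu_{[k]0}(\cdot)\bigr),\qquad k=1,\ldots,K.$$

Thus the assignments and outcomes alone determine the sizes and treatment effects of the hidden strata. No bound on $K$ is required. The strata need not have distinct sizes, and their outcome distributions may be linearly dependent or even equal.

## 4 Estimation and inference

### 4.1 A fixed number of strata

Let the instrument $H_i$ be a vector-valued function of the window $(A_j,U_j)_{i-L\le j<i}$, and discard the first $L$ units. We call $H_i$ *saturated* if it consists of the indicators of all possible windows.

Within each arm $a$, regress $U_i$ on $H_i$ to obtain fitted values $\hat U_i$. The two-stage least squares estimator is
$$\tilde\theta_a(f)=\sum_{i:A_i=a}w_if(O_i),\qquad w_i=\Bigl(\sum_{j:A_j=a}\hat U_j\hat U_j^\top\Bigr)^{-1}\hat U_i.$$
Set $\tilde\mu_{[k]a}=\tilde\theta_{[k]a}(Y)/\tilde\theta_{[k]a}(1)$ and $\tilde\tau_{[k]}=\tilde\mu_{[k]1}-\tilde\mu_{[k]0}$. With $\tilde e_i(f)=f(O_i)-U_i^\top\tilde\theta_{A_i}(f)$, define
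$$\tilde\sigma^2_{[k]}=n\sum_{a=0}^1\sum_{i:A_i=a}\frac{w_{ik}^2\{\tilde e_i(Y)-\tilde\mu_{[k]a}\tilde e_i(1)\}^2}{\tilde\theta^2_{[k]a}(1)}.$$
We call the instrument *relevant* if the limit of $n^{-1}\sum_iI\{A_i=a\}H_iU_i^\top$ has rank $K$ for both arms.

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) If the design is recurrent and the instrument is relevant, then $\sqrt n(\tilde\tau_{[k]}-\tau_{[k]})\xrightarrow{d}N(0,\sigma^2_{[k]})$ and $\tilde\sigma^2_{[k]}\xrightarrow{P}\sigma^2_{[k]}$ for some finite $\sigma^2_{[k]}$.*

*(ii) If the design is recurrent and satisfies Assumption 4, the saturated instrument is relevant for all sufficiently large $L$.*

*(iii) Minimization is recurrent, and its saturated instrument is relevant for all sufficiently large $L$.*

Theorem 3 gives asymptotically exact Wald intervals whenever $\sigma^2_{[k]}>0$. Part (iii) does not use Assumption 4. Minimization targets only the margins of the factors, yet it identifies the effect in every cell of their cross-classification.

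**Remark 2.** For permuted blocks, $L=1$ suffices. Put $X_i=I\{A_i=a\}U_i$. The stationary covariance of $X_{i-1}$ and $X_i$ is diagonal, with nonzero entries $-\rho_{[k]a}^2p_{[k]}^2\pi_{[k]}(1-\pi_{[k]})/b$. Hence $H_i=(1,A_{i-1}U_{i-1},(1-A_{i-1})U_{i-1})$ is relevant.

### 4.2 Many strata

For permuted blocks there is a simpler estimator. Let $h_{ik}$ be the assignment of the latest unit before $i$ that is recorded as belonging to stratum $k$, or zero if there is none. Let $\bar h_k$ be its average over $i$, and define
$$\check\tau_{[k]}=\frac{\sum_{i=1}^n(h_{ik}-\bar h_k)Y_i}{\sum_{i=1}^n(h_{ik}-\bar h_k)A_i}.$$
We truncate the ratio to $[-2,2]$, and set it to zero if the denominator vanishes. Both sums run over all units. The instrument $h_{ik}$ shifts the treatment probability only for members of stratum $k$, whether or not their labels are recorded. The ratio therefore isolates the effect in that stratum.

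**Theorem 4.** *Fix $\rho\in(0,1)$, and consider laws satisfying Assumption 1 with $|Y_i(a)|\le1$ and all $\rho_{[k]a}\ge\rho$.*

*(i) Under permuted blocks of size $b$, for all $n$, $K$ and $k$,*
$$E(\check\tau_{[k]}-\tau_{[k]})^2\le\frac{C}{np_{[k]}^2},$$
*where $C$ depends only on $b$ and $\rho$.*

*(ii) Let $K\ge2$ and $p_{[k]}=1/K$. For every stratified design with $\pi_{[k]}=\pi$ and every estimator,*
$$\sup_PE\Bigl\{\frac1K\sum_{k=1}^K(\hat\tau_{[k]}-\tau_{[k]})^2\Bigr\}\ge c\min\Bigl\{1,\frac{K^2}{n\log(eK)}\Bigr\},$$
*where $c$ depends only on $\pi$ and $\rho$.*

With equally likely strata, the minimax risk is thus $\min(1,K^2/n)$ up to a logarithm, compared with $\min(1,K/n)$ when all labels are recorded. No other way of generating the lists improves on permuted blocks by more than a logarithmic factor.

### 4.3 Continuous covariates

Let $Z_i$ be uniform on $[0,1]^d$ and recorded exactly when $R_i=1$. The experimenter chooses a finite measurable partition of $[0,1]^d$, whose cells are the strata. The target is $\tau(z)=E\{Y_i(1)-Y_i(0)\mid Z_i=z\}$.

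Let $\mathcal P_s$ contain the laws for which $|Y_i(a)|\le1$, $P\{R_i(a)=1\mid Z_i\}\ge\rho$, and $\tau(\cdot)$ lies in the unit Hölder ball of order $s>0$. No smoothness is imposed on the missingness mechanism.

**Theorem 5.** *Fix $s,d,b,\pi$ and $\rho\in(0,1)$, and let $n\ge2$.*

*(i) With permuted blocks on a grid of $K\asymp n^{d/(2s+2d)}$ cubes, there is an estimator with $\sup_{\mathcal P_s}E\|\hat\tau-\tau\|_2^2\le Cn^{-2s/(2s+2d)}$.*

*(ii) For every partition, every stratified design with $\pi_{[k]}=\pi$ and every estimator, $\sup_{\mathcal P_s}E\|\hat\tau-\tau\|_2^2\ge c\,(n\log n)^{-2s/(2s+2d)}$.*

The complete-data rate is $n^{-2s/(2s+d)}$ (Stone, 1982), so unrestricted missingness doubles the effective dimension. The same change of exponent occurs in locally private density estimation (Duchi et al., 2018).

## 5 Numerical illustration

The following calculation is exact; we report no simulations. Take two equally likely strata, a binary outcome and $\pi=1/2$. In stratum 1, the success probabilities are $0.6$ under treatment and $0.4$ under control. In stratum 2 they are reversed, so $\tau_{[1]}=0.2$ and $\tau_{[2]}=-0.2$. A label is recorded with probability $1/3$ if the unit has the more likely outcome for its stratum and arm, and with probability $1/2$ otherwise.

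The record of a single unit then has the same law as in a trial with no treatment effect and 60% of labels missing completely at random. Complete case analysis converges to zero in both strata.

Now use permuted blocks of size two, and consider the units enrolled directly after a recorded member of stratum 1. Their long-run frequencies are as follows.

| Preceding unit's arm | Proportion treated | Proportion of successes |
|---|---|---|
| Control | 0.625 | 0.525 |
| Treatment | 0.375 | 0.475 |

The ratio of the differences is $0.05/0.25=0.2=\tau_{[1]}$.

## 6 Discussions

A design that balances a covariate leaves information about that covariate in the assignment sequence. We have shown that this information identifies subgroup effects under unrestricted missingness, and we have quantified it for stratified designs. Analysts should therefore retain the order of enrollment. Data custodians should note that deleting a stratification variable does not conceal the stratum-specific outcome distributions if that order is released.

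The results have limits. They concern covariates that the allocation system actually used, and do not recover values that were never measured. They assume i.i.d. arrivals, so time trends and recruiters who anticipate assignments need separate treatment. The factor $K^2$ makes the method costly when strata are numerous. Open questions include removing the logarithm in Theorems 4 and 5, finding rates in the setting of Theorem 2, and choosing efficient instruments for minimization.

## References

Ahlswede R, Gács P (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann Probab* 4:925–939.

Blackwell D, Hodges JL (1957). Design for the control of selection bias. *Ann Math Statist* 28:449–460.

Brémaud P (1981). *Point Processes and Queues*. Springer.

Bugni FA, Canay IA, Shaikh AM (2018). Inference under covariate-adaptive randomization. *JASA* 113:1784–1796.

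Bugni FA, Canay IA, Shaikh AM (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quant Econ* 10:1747–1785.

d'Haultfœuille X (2010). A new instrumental method for dealing with endogenous selection. *J Econometrics* 154:1–15.

Ding P, Geng Z (2014). Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. *Stat Med* 33:1121–1133.

Duchi JC, Jordan MI, Wainwright MJ (2018). Minimax optimal procedures for locally private estimation. *JASA* 113:182–201.

Efron B (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58:403–417.

Fu W, Ma Y, Liu H (2025). Regression adjustment in covariate-adaptive randomized experiments with missing covariates. arXiv:2508.10061.

Gassiat E, Cleynen A, Robin S (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat Comput* 26:61–71.

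Horowitz JL, Manski CF (2000). Nonparametric analysis of randomized experiments with missing covariate and outcome data. *JASA* 95:77–84.

Imbens GW, Angrist JD (1994). Identification and estimation of local average treatment effects. *Econometrica* 62:467–475.

Jacod J (1975). Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z Wahrsch Verw Gebiete* 31:235–253.

Miao W, Tchetgen Tchetgen EJ (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* 103:475–482.

Molenberghs G, Beunckens C, Sotto C, Kenward MG (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *JRSS B* 70:371–388.

Pocock SJ, Simon R (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31:103–115.

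Stone CJ (1982). Optimal global rates of convergence for nonparametric regression. *Ann Statist* 10:1040–1053.

Vaaler JD (1979). A geometric inequality with applications to linear forms. *Pacific J Math* 83:543–553.

Wei LJ (1978). The adaptive biased coin design for sequential experiments. *Ann Statist* 6:92–100.

Yang S, Wang L, Ding P (2019). Causal inference with confounders missing not at random. *Biometrika* 106:875–888.

Zelen M (1974). The randomization and stratification of patients to clinical trials. *J Chronic Dis* 27:365–375.

Zhang LX (2023). Asymptotic properties of multi-treatment covariate adaptive randomization procedures for balancing observed and unobserved covariates. arXiv:2305.13842.

Zhang LX (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.

Zhao A, Ding P (2024). To adjust or not to adjust? Estimating the average treatment effect in randomized experiments with missing covariates. *JASA* 119:450–460.

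Zuo S, Wang Y, Yang F (2026). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.

# Supplementary material

## A Proofs

By Assumptions 1 and 2, the records $O_1,\ldots,O_n$ are independent given $(B^{(n)},A^{(n)})$, and the law of $O_i$ depends only on $(B_i,A_i)$. For a vector $x_i=x(B_i,A_i,O_i)$, put $\Delta_k=E_0(x\mid B=k,A=1)-E_0(x\mid B=k,A=0)$. Then
$$x_i-E_0x=\underbrace{x_i-E_0(x\mid B_i,A_i)}_{\varepsilon_i}+(A_i-\pi_{[B_i]})\Delta_{B_i}+\underbrace{E_0(x\mid B_i)-E_0x}_{\zeta_i}.\tag{2}$$

A recurrent design has a stationary ergodic version indexed by all integers. The trial is this version conditioned on $\{S_0=s_0\}$, an event of positive probability. Hence averages of integrable functions of finite windows in the trial converge almost surely to their stationary expectations.

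### A.1 Useful lemmas

The first lemma follows the argument of Bugni et al. (2018). It is the analogue, for general functions, of the complete case calculation in Fu et al. (2025).

**Lemma 1.** *Suppose that Assumptions 1, 2 and 4 hold and $E_0\|x\|^2<\infty$. Let $\Delta$ have rows $\Delta_k^\top$. The sample covariance of $x_1,\ldots,x_n$ converges in probability to $\mathrm{var}_0(x)$, and*
$$n^{-1/2}\sum_{i\le n}(x_i-E_0x)\xrightarrow{d}N\bigl(0,\ \mathrm{var}_0(x)-\Delta^\top(\Gamma_0-\Gamma)\Delta\bigr).$$

*Proof.* The proportions of units in the $2K$ stratum-by-arm cells converge in probability to their probabilities under $E_0$. The conditional law of large numbers in each cell gives the first claim.

Sum (2) over $i$ and divide by $\sqrt n$. Given $(B^{(n)},A^{(n)})$, the first sum is asymptotically normal with covariance $E_0\mathrm{var}_0(x\mid B,A)$. The second sum is $n^{-1/2}\Delta^\top D_n$, which given $B^{(n)}$ is asymptotically normal with covariance $\Delta^\top\Gamma\Delta$. The third is a function of $B^{(n)}$ and is asymptotically normal with covariance $\mathrm{var}_0\{E_0(x\mid B)\}$. Conditioning successively in the characteristic function shows that the covariances add. The same three terms, with $\Gamma_0$ in place of $\Gamma$, add to $\mathrm{var}_0(x)$. ∎

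The lower bounds use three known facts.

- **(F1)** Let $\nu$ be a law on $\{-1,1\}^N$. Multiplying the coordinates by independent signs of mean $\delta$ gives a law whose divergence from the uniform law is at most $\delta^2\,\mathrm{KL}(\nu\,\|\,\text{uniform})$ (Ahlswede and Gács, 1976).
- **(F2)** Let a point process on $[0,T]$ with finitely many marks $\ell$ have intensities $\Lambda_\ell(t)$ in a filtration whose initial $\sigma$-field contains $\mathcal C$. The expected divergence of its law given $\mathcal C$ from a Poisson process with rates $\lambda_\ell$ is at most
$$\sum_\ell\int_0^TE\{\Lambda_\ell\log(\Lambda_\ell/\lambda_\ell)-\Lambda_\ell+\lambda_\ell\}\,dt.$$
This is the likelihood formula of Jacod (1975), combined with projection of the intensities onto the process's own history (Brémaud, 1981) and Jensen's inequality.
- **(F3)** The intersection of $[-1,1]^m$ with a linear subspace of dimension $r$ has $r$-dimensional volume at least $2^r$ (Vaaler, 1979).

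For an integer $m\ge1$ and $0<\delta\le1$, call $g$ *$(m,\delta)$-admissible* if $\max_k|g_k|\le\delta$, $\sum_kp_{[k]}g_k=0$, and $g_k=0$ whenever $p_{[k]}>2/m$. In the next two lemmas, the design is stratified with $\pi_{[k]}=\pi$, and constants depend only on $\pi$ and $\rho$.

**Lemma 2.** *Let units drawn from $P_g$ arrive according to a unit-rate Poisson process, and let $Q_g$ be the law of the data up to time $T$. If $g$ is $(m,\delta)$-admissible, then $\mathrm{KL}(Q_g\|Q_0)\le CT\delta^2\log(em)/m$.*

*Proof.* Let $\mathcal S=\{k:p_{[k]}\le2/m\}$ and $w=\sum_{k\in\mathcal S}p_{[k]}$. We may assume $w>0$, since otherwise $g=0$. Continue the arrivals on $[0,\infty)$. Different strata then evolve independently.

*Step 1: revealing extra information.* Give each unrecorded treated unit of stratum $k\in\mathcal S$ a latent sign of mean $g_k/\delta$. Generate its outcome by multiplying that sign by an independent sign of mean $\delta$. All other outcomes are fair signs and can be ignored.

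Let $\mathcal C$ contain everything about the strata outside $\mathcal S$. For each $k\in\mathcal S$, let it also contain the list, the sequence of recording indicators in list order, and the arrival times of the recorded units.

Let $\Xi$ be the pooled process on $[0,T]$ of unrecorded units from $\mathcal S$. Mark a control by $0$ and a treated unit by its latent sign. Let $\Xi^\circ$ be $\Xi$ with the signs erased. Let $\Pi$ be the Poisson law with rates
$$\lambda_0=w(1-\rho)(1-\pi),\qquad\lambda_+=\lambda_-=w(1-\rho)\pi/2.$$

The data are a function of $(\mathcal C,\Xi^\circ)$ and the outcomes. The law of $(\mathcal C,\Xi^\circ)$ does not depend on $g$. Given these, the outcomes are uniform when $g=0$, and under $\Pi$ the signs are uniform given $\Xi^\circ$. Data processing, (F1) and the chain rule therefore give
$$\mathrm{KL}(Q_g\|Q_0)\le\delta^2E\,\mathrm{KL}\{\mathrm{law}(\text{signs}\mid\mathcal C,\Xi^\circ)\,\|\,\text{uniform}\}\le\delta^2E\,\mathrm{KL}\{\mathrm{law}(\Xi\mid\mathcal C)\,\|\,\Pi\}.\tag{3}$$

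*Step 2: the intensities.* Use the filtration generated by $\mathcal C$ and the labeled history of $\Xi$. At time $t$, let $u_k$ be the waiting time to the next recorded unit of stratum $k$. Let $N_k$ be the number of unrecorded units of that stratum arriving during the wait.

Both quantities are known in this filtration, and the $N_k$ arrival times are ordered uniform variables. Stratum $k$ therefore has intensity $N_k/u_k$. Its contribution $X_{k\ell}$ to mark $\ell$ is $N_k/u_k$ times the probability of that mark given the next list entry.

At a fixed $t$, $u_k$ is exponential with rate $\rho p_{[k]}$, and $N_k$ given $u_k$ is Poisson with mean $(1-\rho)p_{[k]}u_k$. The next list entry is independent of both and has mean $\pi$. Since $\sum_{\mathcal S}p_{[k]}g_k=0$, the total intensity $\Lambda_\ell=\sum_{k\in\mathcal S}X_{k\ell}$ has mean $\lambda_\ell$. Its summands are independent, so Jensen's inequality given $X_{k\ell}$ yields
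$$E\Lambda_\ell\log\frac{\Lambda_\ell}{\lambda_\ell}=\sum_kEX_{k\ell}\log\frac{\Lambda_\ell}{\lambda_\ell}\le\sum_kEX_{k\ell}\log\Bigl(1+\frac{X_{k\ell}}{\lambda_\ell}\Bigr).$$

*Step 3: bounding one stratum.* Put $z=p_{[k]}/\lambda_\ell$, and let $\mathcal E$ be standard exponential. We use $X_{k\ell}\le N_k/u_k$, the Poisson identity $E\{N\varphi(N)\}=E(N)E\{\varphi(N+1)\}$, and Jensen's inequality given $u_k$. The $k$th summand is then at most
$$p_{[k]}E\log\Bigl(1+\frac{N_k+1}{u_k\lambda_\ell}\Bigr)\le p_{[k]}E\log\Bigl(1+z+\frac z{\mathcal E}\Bigr)\le p_{[k]}\,z\,\{3+\log(1+1/z)\}.$$
For the last step, split the expectation at $\mathcal E=1$ and use $\int_0^1\log(1+z/y)\,dy=\log(1+z)+z\log(1+1/z)$.

Now $cw\le\lambda_\ell\le1$, and $p\{3+\log(1+1/p)\}$ increases in $p$. The sum over $k\in\mathcal S$ is thus at most $C\log(em)/m$. Combining this with (F2) and (3) proves the lemma. ∎

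**Lemma 3.** *Let $\mathcal L\subset\mathbb R^m$ be a subspace of dimension $r\ge m/2$. Suppose that $g(\omega)$ is $(m,\delta)$-admissible for every $\omega\in\mathcal L\cap[-1,1]^m$, and that $\delta^2\le c_0m^2/\{n\log(em)\}$ for a sufficiently small constant $c_0$. Then every estimator $\hat\omega$ based on $n$ units from $P_{g(\omega)}$ satisfies $\sup_\omega E\|\hat\omega-\omega\|^2\ge cm$.*

*Proof.* An $r$-dimensional ball of radius $\sqrt m/48$ has volume at most $\{4.2\sqrt{m/r}/48\}^r\le8^{-r}$. By (F3), a maximal $\sqrt m/48$-separated subset of $\mathcal L\cap[-1,1]^m$ therefore has at least $16^r$ points. Draw $\omega$ uniformly from this subset.

In the Poisson experiment with $T=8n$, Lemma 2 bounds the mutual information between $\omega$ and the data by $r\log2$ when $c_0$ is small. By Fano's inequality, any decoder errs with probability at least $1/2$. By Chebyshev's inequality, the first $n$ units arrive by time $T$ with probability at least $5/6$. Decode by the point nearest to $\hat\omega$, computed from those units. It follows that $P(\|\hat\omega-\omega\|\ge\sqrt m/96)\ge1/3$. ∎

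### A.2 Proof of Theorem 1

Write $\theta^*=\theta_a(f)$, $x_i=I\{A_i=a\}(f(O_i),U_i^\top)^\top$ and $\Sigma=\mathrm{var}_0(x)$. Then $e_i(\theta)=(1,-\theta^\top)x_i$.

Suppose first that $\Sigma$ is singular. Then $v^\top x$ is almost surely constant for some $v\ne0$. The constant is zero, because $x=0$ in the other arm. Assumption 3 forces the first coordinate of $v$ to be nonzero, and (1) then gives $e_i(\theta^*)=0$ almost surely. Once every stratum has a recorded unit in arm $a$, $\theta^*$ is the only value that makes all residuals zero, and $\hat\theta_a(f)=\theta^*$.

Assume now that $\Sigma$ is positive definite. By Lemma 1, so is the sample covariance, with probability tending to one. The estimator is then the minimum distance estimator. Define
$$\Omega=\Sigma-\Delta^\top(\Gamma_0-\Gamma)\Delta,\qquad\xi_j=|\mathcal I_j|^{-1/2}\sum_{i\in\mathcal I_j}(x_i-E_0x).$$
Since $(j-1)!/j!\to0$, Lemma 1 gives $\xi_j\xrightarrow{d}G\sim N(0,\Omega)$ as $j\to\infty$.

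Let $v(\theta)$ be the positive multiple of $(1,-\theta^\top)^\top$ with $v^\top\Sigma v=1$. These vectors form a bounded set. Also, $(J!)^{1/2}\|\bar x-E_0x\|=O_p(J^{-1/2})$. Consequently, uniformly in $\theta$ and $j\le J$,
$$T_j(\theta)=\{1+o_p(1)\}\{v(\theta)^\top\xi_j+o_p(1)\}.\tag{4}$$

*The true value.* Given $(B^{(n)},A^{(n)})$, the variables $v(\theta^*)^\top\xi_j$ are independent. By (1), each is a normalized sum of centered terms that are i.i.d. within each cell. The cell proportions in $\mathcal I_j$ converge in probability, so the conditional distribution functions converge in probability to $\Phi$ as $j\to\infty$.

At each point, the empirical distribution function of these variables has conditional variance at most $1/(J-1)$. It therefore converges to $\Phi$ in probability, and does so uniformly because $\Phi$ is continuous. By (4), the Kolmogorov distance at $\theta^*$ tends to zero in probability. The same must then hold at $\hat\theta_a(f)$.

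*Other values.* Fix $\epsilon>0$, and let $\mathcal V$ be the closure of $\{v(\theta):\|\theta-\theta^*\|\ge\epsilon\}$. For $v=(v_0,v_1,\ldots,v_K)$, the $k$th entry of $\Delta v$ is $\pm\rho_{[k]a}(v_0\theta_k^*+v_k)$. Thus $\Delta v=0$ only for multiples of $v(\theta^*)$, and the compact set $\mathcal V$ contains none of these. By Assumption 4, there is a $\gamma\in(0,1)$ with $v^\top\Omega v\le\gamma^2$ on $\mathcal V$.

Put $M(\xi)=\max_{v\in\mathcal V}v^\top\xi$. Gaussian concentration gives $P\{M(G)\ge EM(G)+t\}\le e^{-t^2/(2\gamma^2)}$ for $t\ge0$.

Fix $y>0$. With probability tending to one, a fraction at least $\{1-\Phi(y)\}/2$ of the values $T_j(\hat\theta_a(f))$ exceed $y$. If also $\|\hat\theta_a(f)-\theta^*\|\ge\epsilon$, then (4) shows that $M(\xi_j)\ge y-1$ for all those $j$, again outside an event of vanishing probability. Markov's inequality and the portmanteau theorem give
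$$\limsup_{n\to\infty}P\{\|\hat\theta_a(f)-\theta^*\|\ge\epsilon\}\le\frac{2P\{M(G)\ge y-1\}}{1-\Phi(y)}.$$
Because $\gamma<1$, the right side tends to zero as $y\to\infty$.

The remaining claims follow from (1), from $\theta_{[k]a}(1)=1/\rho_{[k]a}$, and from the law of large numbers within cells. ∎

### A.3 Proof of Theorem 2

The design is recurrent, with the partially filled blocks as its state. The observed sequence therefore determines the stationary law of $(A_i,O_i)$ almost surely. We show that two models with the same stationary law have the same multiset of triples.

*Step 1: a product formula.* Start a permuted block list at a uniformly chosen position of its first block. This gives a stationary sequence. In the stationary trial, the unused parts of the $K$ lists are independent copies of it, because shifting any one list preserves their joint law. Let $N_m$ count the ones among its first $m$ entries, and define the entire function
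$$G(x,y)=\sum_{m\ge0}\frac1{m!}E\bigl(x^{N_m}y^{m-N_m}\bigr).$$
For bounded $f_1$ and $f_0$, conditioning on the multinomial stratum counts gives
$$\sum_{m\ge0}\frac1{m!}E\prod_{i=1}^m\{xA_if_1(O_i)+y(1-A_i)f_0(O_i)\}=\prod_{k=1}^KG\bigl(xp_{[k]}\mu_{[k]1}(f_1),\,yp_{[k]}\mu_{[k]0}(f_0)\bigr).$$
Write $\log G(x,y)=\sum c_{ij}x^iy^j$ near the origin. Taking logarithms shows that, whenever $c_{ij}\ne0$, the stationary law determines
$$\sum_{k=1}^Kp_{[k]}^{i+j}\,\mu_{[k]1}(f_1)^i\,\mu_{[k]0}(f_0)^j.\tag{5}$$

*Step 2: there are nonzero $c_{ij}$ with $\min(i,j)$ arbitrarily large.* Runs in the list have bounded length. Hence the coefficient of each $x^i$ in $G$ is a polynomial in $y$, and for $i\ge1$ the coefficient of $x^i$ in $\log G$ is rational in $y$. The same holds with $x$ and $y$ exchanged.

If $c_{ij}=0$ whenever $\min(i,j)$ is large, it follows that
$$\log G(x,y)=\log G(x,0)+\log G(0,y)+r(x,y)$$
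for a rational function $r$ that is regular at the origin. Set $x=y=t$. We have $G(t,t)=e^t$, and $P(t)=G(t,0)G(0,t)$ is a nonconstant polynomial. Differentiating shows that $P'/P$ is the derivative of the rational function $t-r(t,t)$. This is impossible: $P'/P$ has a nonzero residue at each root of $P$, whereas all residues of the derivative of a rational function vanish.

*Step 3: comparing two models.* Let the models have $K$ and $K'$ strata, and choose $c_{ij}\ne0$ with $\min(i,j)\ge K+K'$. Together they contain at most $K+K'$ distinct pairs of laws $(\mu_1,\mu_0)$. Fix one pair.

For each other pair, there is a functional $\mu_a(h)$, with $h$ bounded, that vanishes at that pair but not at the fixed one. To construct it, take a function whose means differ and subtract a constant. Let $F$ be the product of these functionals.

In (5), take $f_a=1+\sum_lt_lh_l$, where the sum runs over the factors of $F$ that belong to arm $a$. The coefficient of the product of all the $t_l$ is a nonzero multiple of $\sum_kp_{[k]}^{i+j}F(\mu_{[k]1},\mu_{[k]0})$. Hence the sum of $p_{[k]}^{i+j}$ over the strata having the fixed pair of laws is the same in both models.

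By Step 2, this holds for infinitely many exponents $i+j$. Two finite multisets of positive numbers with infinitely many equal power sums coincide, as one sees by matching their largest elements and removing them in turn. ∎

### A.4 Proof of Theorem 3

(i) Put $\epsilon_i(f)=f(O_i)-U_i^\top\theta_{A_i}(f)$. Since $\sum_{i:A_i=a}w_iU_i^\top$ is the identity matrix, we have $\tilde\theta_a(f)-\theta_a(f)=\sum_{i:A_i=a}w_i\epsilon_i(f)$. Therefore
$$\tilde\mu_{[k]a}-\mu_{[k]a}(Y)=\frac{\sum_{i:A_i=a}w_{ik}\{\epsilon_i(Y)-\mu_{[k]a}(Y)\epsilon_i(1)\}}{\tilde\theta_{[k]a}(1)}.\tag{6}$$

Within each arm, delete coordinates of $H_i$ that are almost surely redundant. Relevance and the ergodic theorem give $nw_i=\hat M_aH_i$ for units in arm $a$, where $\hat M_a$ converges to a constant matrix.

Consider the vectors $I\{A_i=a\}H_i\epsilon_i(f)$ for $a\in\{0,1\}$ and $f\in\{1,Y\}$. They are martingale differences by (1), because $H_i$ depends only on earlier units. The ergodic theorem gives convergence of their average conditional covariances and the Lindeberg condition. Terms from different arms have zero product.

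The martingale central limit theorem now gives consistency of $\tilde\theta_a(f)$ and, by (6), asymptotic normality. The limiting variance is the limit of $n$ times the sum of squared summands in (6), taken over both arms. Replacing $\theta$ and $\mu$ by consistent estimates does not change this limit, since $H_i$ and $U_i$ are bounded. Hence $\tilde\sigma^2_{[k]}$ is consistent.

For (ii) and (iii), work with the stationary version. The null space of the relevance matrix for the saturated instrument is
$$\mathcal N_L=\bigl\{u:E[\,I\{A_0=a\}U_0^\top u\mid(A_j,U_j)_{-L\le j<0}\,]=0\bigr\}.$$
These subspaces decrease with $L$ and so eventually stabilize. It suffices to show that any $u$ belonging to all of them is zero. Put $v_k=\rho_{[k]a}u_k$.

(ii) The sequence $x_i=I\{A_i=a\}U_i^\top u$ is a bounded stationary ergodic martingale difference sequence. By Assumption 4, the stationary law of one unit is the law underlying $E_0$. Thus $E_0x=0$, and $n^{-1/2}\sum_{i=1}^nx_i$ has limit $N(0,\mathrm{var}_0(x))$.

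The stationary chain reaches $s_0$ in finite time and is afterwards a copy of the trial. Lemma 1 therefore gives the limiting variance $\mathrm{var}_0(x)-v^\top(\Gamma_0-\Gamma)v$. The two variances must agree, so $v=0$ and $u=0$.

(iii) The states are the integer combinations of the $\phi(k)$. Every step $\pm\phi(k)$ has positive probability, so the chain is irreducible. Moreover,
$$E(\|S_i\|^2-\|S_{i-1}\|^2\mid S_{i-1}=s)=E\|\phi(B)\|^2-2(2q-1)E|s^\top\phi(B)|.$$
This is at most $-1$ outside a finite set of states, so Foster's criterion gives positive recurrence, a known property (Zhang, 2023).

Test the identity defining $\mathcal N_L$ against a window in which all labels are recorded. Conditioning on all labels and assignments replaces each recording indicator by a positive constant $\rho_{[k]a'}$. Dividing out these constants and letting $L\to\infty$ gives
$$E[\,I\{A_0=a\}v_{B_0}\mid(B_j,A_j)_{j<0}\,]=0.$$

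The conditioning variables determine all differences $S_{-j}-S_{-1}$. By the ergodic theorem, the empirical distribution of these differences converges to the stationary distribution shifted by $-S_{-1}$. Distinct shifts of a probability distribution are distinct, so the conditioning variables determine $S_{-1}$. Hence, for every state $s$,
$$\sum_kp_{[k]}v_kP(A_0=a\mid S_{-1}=s,B_0=k)=0.\tag{7}$$

The $\phi(k)$ are distinct nonnegative vectors of equal length, so no two are parallel. Fix $k$, and choose $y$ in their span that is orthogonal to $\phi(k)$ and to no other $\phi(l)$. For small $\eta>0$, the two points $y\pm\eta\phi(k)$ have inner products of opposite strict signs with $\phi(k)$, and of equal strict signs with every other $\phi(l)$.

Approximate the two points by rational combinations of the $\phi(l)$ and clear denominators. This gives two states with the same sign patterns. Subtracting (7) at these states yields $(2q-1)p_{[k]}v_k=0$. Thus $u=0$. ∎

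### A.5 Proof of Theorem 4

(i) Fix $k$, and write $h_i=h_{ik}$ and $\pi=\pi_{[k]}$. Put $T=\sum_{i\le n:B_i=k}h_i(A_i-\pi)$. We first show that, for $x_i=Y_i$ and for $x_i=A_i$,
$$\sum_i(h_i-\bar h)x_i=\Delta_kT+r(x),\qquad E\,r^2(x)\le Cn.\tag{8}$$
Here $\Delta_k$ equals $\tau_{[k]}$ and $1$, respectively.

The left side equals $\sum_ih_i(x_i-E_0x)-\bar h\sum_i(x_i-E_0x)$. Insert (2). The sums $\sum h_i\varepsilon_i$ and $\sum h_i\zeta_i$ are martingales with bounded increments, so their second moments are $O(n)$.

Given $B^{(n)}$, the assignments have means $\pi_{[B_i]}$ and a covariance matrix of operator norm at most $1/2$. The $h_i$ are conditionally independent of all lists other than list $k$. Therefore $\sum_{i:B_i\ne k}h_i(A_i-\pi_{[B_i]})\Delta_{B_i}$ also has second moment $O(n)$. The same bounds with unit weights control $\sum_i(x_i-E_0x)$, and $0\le\bar h\le1$. This proves (8).

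Next, consider one block $(a_1,\ldots,a_b)$ of list $k$, conditional on the earlier blocks and their recording indicators. Given the block, let $\eta_j$ be the probability that the instrument equals one at position $j$. Then
$$\eta_{j+1}=\eta_j+\rho_{[k]a_j}(a_j-\eta_j).$$
The right side is nondecreasing in $\eta_j$. Changing $a_j$ from 0 to 1 increases it by $\rho_{[k]1}(1-\eta_j)+\rho_{[k]0}\eta_j\ge\rho$. So $\eta_j$ is nondecreasing in $a_1,\ldots,a_{j-1}$, and it increases by at least $\rho$ in $a_{j-1}$.

Take a uniform block with $a_j=0$, and exchange position $j$ with a uniformly chosen treated position. The result is a uniform block with $a_j=1$. For $j\ge2$, the chosen position is $j-1$ with probability $1/(b-1)$. Hence
$$E\{\eta_j(a_j-\pi)\}=\pi(1-\pi)\{E(\eta_j\mid a_j=1)-E(\eta_j\mid a_j=0)\}\le-\frac{\pi(1-\pi)\rho}{b-1}.$$
For $j=1$ the expectation is zero. Each completed block thus contributes to $T$ a term that is bounded by $b$ and has conditional mean at most $-\pi(1-\pi)\rho\le-\rho/(2b)$.

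The number of units in stratum $k$ is binomial with parameters $(n,p_{[k]})$ and is independent of these terms. The centered terms form a martingale, and the last incomplete block contributes at most $b$. Together with (8), this shows that the denominator of $\check\tau_{[k]}$ is at most $-cnp_{[k]}+r'$, where $Er'^2\le Cn$.

By Chebyshev's inequality, the denominator exceeds $-cnp_{[k]}/2$ with probability at most $C/(np_{[k]}^2)$. On that event the squared error is at most 16. Otherwise, (8) gives
$$|\check\tau_{[k]}-\tau_{[k]}|\le\frac{2|r(Y)-\tau_{[k]}r(A)|}{cnp_{[k]}}.$$
Squaring and taking expectations proves (i).

(ii) Apply Lemma 3 with $m=K$, $\mathcal L=\{\omega:\sum_k\omega_k=0\}$, $g(\omega)=\delta\omega$ and $\delta^2=\min[1,c_0K^2/\{n\log(eK)\}]$. Since $\tau_{[k]}=(1-\rho)\delta\omega_k$, the risk is at least $c\delta^2$. ∎

### A.6 Proof of Theorem 5

(i) Let $r=\lceil s\rceil$. Use $K=l^d$ equal cubes, with $l$ a multiple of $r$, and group them into boxes of $r^d$ cubes. On each box, let $\hat\tau$ be the polynomial of degree less than $r$ in each coordinate whose averages over the cubes equal the estimates $\check\tau_{[k]}$.

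This polynomial exists and is unique. In one dimension, a polynomial of degree less than $r$ with zero integral over $r$ disjoint intervals has $r$ roots and so vanishes. The general case is a tensor product.

The map from averages to polynomials is linear, is bounded uniformly in $l$ after rescaling, and reproduces the Taylor polynomial of $\tau$ of degree $r-1$. Since $\tau_{[k]}$ is the average of $\tau$ over cube $k$, Theorem 4(i) gives
$$E\|\hat\tau-\tau\|_2^2\le CK^{-2s/d}+\frac CK\sum_kE(\check\tau_{[k]}-\tau_{[k]})^2\le C\Bigl(K^{-2s/d}+\frac{K^2}n\Bigr).$$
Take $K\asymp n^{d/(2s+2d)}$.

(ii) Fix the partition and the design. Let $\psi$ be a nonzero smooth function with compact support in $(0,1)^d$, with integral zero and $|\psi|\le1$. Let $\psi_1,\ldots,\psi_m$ be its rescaled copies on a grid of $m=l^d$ cubes, and put
$$g_\omega(z)=\delta\sum_{j=1}^m\omega_j\psi_j(z),\qquad\delta=c_1m^{-s/d},\qquad\omega\in[-1,1]^m.$$
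Let $R_i(1)=R_i(0)$ be Bernoulli($\rho$) and independent of $Z_i$. For an unrecorded unit, let $Y_i(1)$ be a sign of mean $g_\omega(Z_i)$, and let all other potential outcomes be fair signs. Then $\tau=(1-\rho)g_\omega$, and these laws belong to $\mathcal P_s$ when $c_1$ is small.

At the level of labels, the data follow $P_{g(\omega)}$ with $g_k(\omega)=E\{g_\omega(Z)\mid B=k\}$. The recorded values of $Z$ can be generated from the recorded labels without knowledge of $\omega$, so they add no information.

Fewer than $m/2$ strata have $p_{[k]}>2/m$. Let $\mathcal L$ be the subspace on which $g_k(\omega)=0$ for all these strata. Then $\dim\mathcal L\ge m/2$, and $g(\omega)$ is $(m,\delta)$-admissible on $\mathcal L\cap[-1,1]^m$.

Choose $m\asymp(n\log n)^{d/(2s+2d)}$ with a large enough constant that $\delta^2\le c_0m^2/\{n\log(em)\}$. The $\psi_j$ are orthogonal, each with squared norm $\|\psi\|_2^2/m$. Projecting any estimator $\hat\tau$ on their span therefore defines $\hat\omega$ with
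$$\|\hat\tau-\tau\|_2^2\ge(1-\rho)^2\delta^2\|\psi\|_2^2\,\|\hat\omega-\omega\|^2/m.$$
By Lemma 3, the maximal risk is at least $c\delta^2\asymp(n\log n)^{-2s/(2s+2d)}$. ∎
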